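# Tight Bounds for Learning Unions of Polyhedra with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free learning of unions of polyhedra in $\mathbb R^d$ from examples and membership queries. Kwek and Pitt showed in 1996 that one polyhedron, or several well-separated ones, can be learned in polynomial time. To our knowledge, the problem has remained open even for two polyhedra that overlap. We determine its complexity. A union of $r$ polyhedra with $m$ facets each can be learned in time $(rm)^{O(r)}$ times a polynomial in the dimension, the bit length and $1/\epsilon$. Under the Learning with Errors assumption, time $m^{\Omega(r)}$ is necessary. The algorithm needs no margin, separation or general position.

More generally, when no example lies on a defining hyperplane, we learn any linear combination of $k$ polyhedra in time $m^{O(\log k)}$, again with an optimal exponent. This covers all oblique decision trees and all labeled convex partitions in quasi-polynomial time. A second algorithm learns sums of oblique trees of logarithmic depth in polynomial time. Both algorithms resemble the pairwise approach of Diakonikolas, Iakovidis and Ma in working boundary by boundary, but handle classifiers whose labels do not identify their convex cells.

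## 1 Introduction

An *$m$-polyhedron* is a subset of $\mathbb R^d$ defined by at most $m$ inequalities $w\cdot x+w_0\ge0$. Learning polyhedra and their unions is a classical problem, and from random examples alone it is hard. A single polyhedron cannot be learned in polynomial time under lattice assumptions [KS09, Tie24]. Recent algorithms for a constant number of halfspaces [APS26], or for polyhedra with an inverse-polynomial margin [PV26], take time $2^{\widetilde O(\sqrt d)}$. It is therefore natural to let the learner ask for labels.

**Definition 1.1 (Learning with Membership Queries).** The *height* of a rational point $(x_1,\dots,x_d)/x_0$, written with coprime integers, is $\log_2\max_i|x_i|$. The target $f:\mathbb R^d\to\mathbb Z$ is described by integers of absolute value at most $2^L$. An unknown distribution $\mathcal D$ is supported on points of height at most $L$. The learner knows the size parameters, receives examples $(x,f(x))$ with $x\sim\mathcal D$, and may query $f$ at any rational point. With probability at least $99\%$, it must output a circuit $h$, which makes no queries, such that $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon$. Time is measured in bit operations.

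Following Baum [Bau91], Kwek and Pitt [KP98] learned one polyhedron with queries in polynomial time; see also [GK00]. They also learned unions of disjoint polyhedra in time polynomial in $1/\gamma$, where $\gamma$ is the least distance between two of them. This distance can be exponentially small, and it is zero when two polyhedra meet.

General unions were known to be learnable in constant dimension [BGM+98]. Much is also known when the facets are axis-parallel: $r$-term DNF formulas can be learned in time $\mathrm{poly}(d,2^r)$ [BR95], and decision trees and disjoint boxes in polynomial time [KM93, Bsh95, BK98]. These algorithms change the outcome of one test while holding the others fixed. With more hyperplanes than dimensions, such a query point need not exist. Moreover, a facet of one polyhedron can be buried inside another, where no query reveals it. This leaves the following question.

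> *Can a union of two overlapping polyhedra be learned with queries in polynomial time? What is the complexity for $r$ polyhedra?*

We answer both parts. Our first result shows that the $2^r$ dependence of the axis-parallel case does not carry over. Theorem 2.2 is the formal statement.

**Theorem 1.2 (Hardness of Unions, Informal).** *Under the Learning with Errors (LWE) assumption, learning unions of $r$ $m$-polyhedra with membership queries requires time $m^{\Omega(r)}$, even when $d,L\le m$ and $\epsilon=1/4$.*

Our main result matches this bound whenever $r$ is at most a small power of $m$.

**Theorem 1.3 (Learner for Unions).** *Unions of $r$ $m$-polyhedra can be learned with membership queries in time $(rm)^{O(r)}\mathrm{poly}(d,L,1/\epsilon)$.*

We obtain it by learning a larger class. Let $P_1,\dots,P_k$ be $m$-polyhedra and let $\mathcal H$ be the set of their defining hyperplanes. A *$(k,m)$-sum* is a function that equals $\sum_{t\le k}c_t\mathbf 1_{P_t}$, with integer $c_t$, at every point off these hyperplanes. We say that $\mathcal D$ has *no ties* if it puts no mass on them.

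**Theorem 1.4 (Learners for Polyhedral Sums).** *If $\mathcal D$ has no ties, then $(k,m)$-sums can be learned with membership queries*

1. *in time $m^{O(\log k)}\mathrm{poly}(d,L,1/\epsilon)$, and*
2. *in time $\mathrm{poly}(k,2^m,d,L,1/\epsilon)$.*

An oblique decision tree, whose nodes test halfspaces, is an $(s,m)$-sum if it has $s$ leaves and depth $m$. So is a sum of such trees with $s$ leaves in total. These models are therefore learnable in time $s^{O(\log s)}$ at any depth, and in polynomial time at logarithmic depth. For sums of trees, $s^{\Omega(\log s)}$ is necessary under LWE (Section 2).

Similarly, any two cells of a convex partition are separated by a hyperplane, so a labeling of $k$ cells is a $(k,k-1)$-sum. This gives time $k^{O(\log k)}$ for nearest-prototype classifiers, and for multiclass linear classifiers in which several classes share a label.

**Techniques and Related Work.** The case of convex partitions is motivated by the work of Diakonikolas, Iakovidis and Ma [DIM26] on robust multiclass linear classification; see [DKM26] for later improvements. They do not reconstruct the global weight matrix. They solve one partial learning problem for each pair of classes, using only the examples relevant to that pair, and combine the answers improperly. Their analysis centers on the *effective decision boundary*, the part of a separating hyperplane where the two classes actually meet.

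Our decomposition similarly has one subproblem per boundary. In our setting the labels do not say which examples belong to which boundary. We make that assignment by joining each example to a common anchor and recording where the segment crosses. Each effective boundary then becomes a learning problem of the original kind in one dimension less. The main new step is a dichotomy: either this problem involves a constant factor fewer polyhedra, or the problem on one side of the hyperplane does.

Several other ingredients are borrowed. Locating hyperplanes by bisection is from [Bau91, KP98], and iterated jumps across hyperplanes appear in [VG87]. Trying both sides of a split with a smaller budget is from [EH89]. Section 4 keeps a basis of subproblems, as in the learning of multiplicity automata [BBB+00]. The lower bound combines the pseudorandom functions of [BPR12, BLMR13], the quadratic encoding of [KS09], and the idea of neutralizing invalid queries [AK95].

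**Preliminaries and Notation.** We write $[n]=\{1,\dots,n\}$, take logarithms in base two, and assume $k,m\ge2$. Our algorithms fit a sample exactly and then use the following fact.

**Fact 1.5 (Occam's Razor [BEHW87]).** *With probability $1-\beta$ over $O((B+\log(1/\beta))/\epsilon)$ examples, every hypothesis that has a $B$-bit description and agrees with all the examples has error at most $\epsilon$.*

## 2 Hardness of Learning Unions with Membership Queries

Let $n$ range over powers of two, let $1\le r=r(n)\le n^{1/3}$ be efficiently computable, and put $q=n^{4r}$. Let $\chi$ be the discrete Gaussian of width $2\sqrt n$, conditioned on $[-n,n]$.

**Assumption 2.1 (LWE [Reg09]).** Let $B\in\mathbb Z_q^{n\times\mathrm{poly}(n)}$ and the row vector $s\in\mathbb Z_q^n$ be uniform, and let $e$ have independent entries from $\chi$. For every constant $C$, any algorithm running in time $n^{Cr}$ distinguishes $(B,sB+e)$ from uniform with advantage at most $n^{-Cr}$, for all large $n$.

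For constant $r$, this is polynomial hardness of LWE with a polynomial modulus. For $r=\log n$, both are quasi-polynomial.

**Theorem 2.2 (Lower Bound for Unions).** *There is an absolute constant $c$ for which Assumption 2.1 implies the following. Any algorithm that learns unions of $r+1$ $m$-polyhedra to error $1/4$, with $d,m,L\le n^c$, needs time more than $n^r/10$ for all large $n$. This holds even without ties.*

By inclusion–exclusion, such a union is a $(2^{r+1},(r+1)m)$-sum. Hence the exponent in Theorem 1.4(1) is optimal up to a constant. Each polyhedron is computed by a path-shaped tree, so $r=\log n$ gives the bound $s^{\Omega(\log s)}$ for sums of trees.

**Hard Instance.** Let $\ell=n\log q$. Draw public matrices $A_1,\dots,A_n\in\{0,1\}^{\ell\times\ell}$ and a secret row vector $\sigma\in\mathbb Z_q^\ell$ uniformly. For $u\in[n]^r$, let $a(u)$ be the first column of $A_{u_1}\cdots A_{u_r}$ modulo $q$, and set
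$$\varphi(u)=\mathbf 1\{\sigma a(u)\bmod q<q/2\}.$$
The next lemma is a version of a theorem of [BLMR13]. We prove it in Appendix A.

**Lemma 2.3.** *Under Assumption 2.1, an algorithm that is given the $A_i$ and runs in time $n^{O(r)}$ distinguishes the table of $\varphi$ from a uniformly random table with advantage $o(1)$.*

Encode $u$ by bits $x_{j,i}=\mathbf 1\{u_j=i\}$. Take a circuit of AND and NOT gates that computes from them the $M=\ell\log q$ bits $\beta_p$ of $a(u)$ and all products $\beta_p\beta_{p'}$. It depends only on public data and has $d=\mathrm{poly}(n)$ wires, with an exponent independent of $r$. Let $x(u)\in\{0,1\}^d$ list all wire values, and let $\mathcal D$ be uniform on these $n^r$ points.

Put $\eta=(32\cdot3^d\,nM^2q^2)^{-1}$. Define a polyhedron $K\subseteq\mathbb R^d$ by the following constraints.

- Each block $j$ satisfies $\sum_ix_{j,i}\le1+\eta$, and $x_{j,i}\ge-\eta$ for all $i$.
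- Each gate $z=\neg y$ satisfies $|z+y-1|\le\eta$.
- Each gate $z=y\wedge y'$ satisfies $\max(0,y+y'-1)-\eta\le z\le\min(y,y')+\eta$.

For $j\in[r]$, let $Q_j=K\cap\{x:x_{j,i}\le1-\eta\text{ for all }i\}$.

The last polyhedron holds the secret. Choose $\tau_p\in\{0,\dots,q-1\}$ so that $t=\sum_p\tau_p\beta_p$ is congruent to $\sigma a(u)$ modulo $q$. Then $0\le t<Mq$. For $0\le i<M$, the integer
$$(2t-2iq-q+1)(2t-2iq-2q+1)$$
is odd, and it is negative exactly when $iq+q/2\le t<(i+1)q$. Expanding it in the wires $\beta_p$ and $\beta_p\beta_{p'}$ gives an affine form $\lambda_i$ whose absolute coefficients sum to at most $16M^2q^2$. Thus $|\lambda_i(x(u))|\ge1$, and $\varphi(u)=1$ exactly when all $\lambda_i(x(u))$ are positive.

Let $P=K\cap\bigcap_i\{\lambda_i\ge0\}$, and let $f$ be the indicator of $P\cup Q_1\cup\dots\cup Q_r$. All size parameters are polynomial in $n$, and there are no ties. The next lemma shows that the public sets $Q_j$ bury every secret facet of $P$.

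**Lemma 2.4 (A Query Reveals at Most One Bit).** *If $x\in K\setminus\bigcup_jQ_j$, then each block $j$ has a unique coordinate $u_j$ exceeding $1-\eta$, and $f(x)=\varphi(u)$.*

*Proof.* Such a coordinate exists because $x\notin Q_j$. The block constraints then put every input wire within $n\eta$ of its value in $x(u)$, which also gives uniqueness. If the inputs of a gate are within $e\ge\eta$ of their Boolean values, its output is within $2e+\eta\le3e$. Hence $\|x-x(u)\|_\infty\le3^dn\eta$. It follows that $|\lambda_i(x)-\lambda_i(x(u))|\le1/2$ for every $i$, so the signs agree. ∎

*Proof of Theorem 2.2.* Given the $A_i$ and a table $T:[n]^r\to\{0,1\}$, run the learner for $n^r/10$ steps on examples $(x(u),T(u))$. Answer a query by $0$ outside $K$, by $1$ in $\bigcup_jQ_j$, and otherwise by $T(u)$, with $u$ as in Lemma 2.4. Accept if the output circuit agrees with at least $3/4$ of the table. This takes time $n^{O(r)}$.

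If $T=\varphi$, the simulation is exact, so a learner that finishes in time makes us accept with probability at least $99\%$. If $T$ is uniform, the learner sees at most a tenth of its entries, and the rest are independent of the output. By Hoeffding's inequality we then accept with probability $o(1)$. This contradicts Lemma 2.3. ∎

## 3 Boundary Learning Framework: Proofs of Theorems 1.3 and 1.4(1)

Fix a $(k,m)$-sum $f$ with hyperplanes $\mathcal H$, so that $|\mathcal H|\le km$.

**Jumps and Boundary Decomposition.** A *flat* is $\mathbb R^d$ or a nonempty intersection of members of $\mathcal H$. A *wall* of a flat $F$ is a flat $F\cap H$ of dimension $\dim F-1$, where $H\in\mathcal H$. Different hyperplanes may give the same wall.

Let $F^\circ$ be the set of points of $F$ on no wall. If $G$ is a wall of $F$, then $G^\circ$ consists exactly of the points of $G$ on no other wall of $F$. Let $\nu(F,G)$ be the primitive integer vector parallel to $F$ and orthogonal to $G$ whose first nonzero entry is positive. It points from the open side $G^-\subset F$ to the open side $G^+\subset F$.

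**Definition 3.1 (Iterated Jump).** If $g$ is locally constant on $F^\circ$, its *jump* across a wall $G$ is
$$\partial_Gg(z)=\lim_{t\downarrow0}\big[g(z+t\nu)-g(z-t\nu)\big],\qquad z\in G^\circ,\quad\nu=\nu(F,G).$$
An *iterated jump* on $F_j$ is a function $\partial_{F_j}\cdots\partial_{F_1}f$, where $F_0=\mathbb R^d$ and each $F_i$ is a wall of $F_{i-1}$. The case $j=0$ is $f$ itself.

For a multiclass linear classifier, $\partial_Hf$ is supported on the effective decision boundaries of [DIM26] that lie in $H$.

Call a segment $[a,x]$ with $a,x\in F^\circ$ *simple* if none of its points lies on two walls. If a wall $G$ separates $a$ from $x$, let $\pi_G(x)$ be the crossing point. Put $s_G=1$ if $a\in G^-$ and $s_G=-1$ otherwise. Adding up the changes of $g$ along a simple segment gives
$$g(x)=g(a)+\sum_{G\text{ separating }a\text{ from }x}s_G\,\partial_Gg(\pi_G(x)).\tag{1}$$

We cannot hope to find every wall in this sum, since the jumps at two nearby walls may cancel. The next lemma finds enough of them. Its proof is in Appendix B.1.

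**Lemma 3.2 (Boundary Search).** *Let $F$ be a known flat of codimension $j$. Suppose we are given $N$ pairs $(g,[a,x])$, where $g$ is an iterated jump on $F$ along known flats and $[a,x]$ is a simple segment with endpoints of height at most $b$. In time $\mathrm{poly}(N,2^j,k,m,d,L,b)$, we can find a set $\mathcal G$ of walls of $F$ such that:*

1. *identity (1) holds for every given pair with the sum restricted to $\mathcal G$;*
2. *each $G\in\mathcal G$ is crossed by the segment of some given pair at a point where $\partial_Gg\neq0$.*

*Within the same time, we can evaluate $g$ at any point of $F^\circ$ of height at most $b$.*

**A Dichotomy for Walls.** A *region* of $F$ is an intersection of open sides of distinct walls, possibly $F$ itself. A *piece* is a region defined by at most $m$ walls. The *rank* of $g$ on a region $\Omega$ is the least number of pieces whose indicators have a linear combination equal to $g$ on $\Omega\cap F^\circ$. In particular, $f$ has rank at most $k$ on $\mathbb R^d$.

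**Lemma 3.3 (Rank Reduction).** *Represent $g$ on $\Omega$ by at most $\kappa$ pieces, and let $n_G$ of them use the wall $G$. Then $\sum_Gn_G\le\kappa m$, and for every wall $G$:*

1. *$\partial_Gg$ has rank at most $n_G$ on $\Omega\cap G$;*
2. *$g$ has rank at most $\kappa-n_G/2$ on one of $\Omega\cap G^+$ and $\Omega\cap G^-$.*

*Proof.* Each piece uses at most $m$ walls, which bounds the sum. A piece that does not use $G$ is constant near each point of $G^\circ$ and has no jump there. For a piece that uses $G$, the jump is $\pm$ the indicator of its other constraints restricted to $G$. These define a piece of $G$ or the empty set. Since $\Omega$ is open in $F$, this proves the first claim. At least $n_G/2$ pieces lie on the same side of $G$, and they vanish on the other side. This proves the second. ∎

So either a wall carries a much simpler problem, or it cuts off a much simpler problem. The algorithm does not know $n_G$ and discovers which case holds by trial. Set
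$$\kappa_j=(3/2)^{j-1},\qquad T_j=(20m^2)^j.$$

> **Algorithm 1:** $\mathrm{Fit}_j(g,S)$
>
> **Input:** an iterated jump $g$ on $F$ and a finite nonempty set $S\subset F^\circ$.
> **Output:** a hypothesis that agrees with $g$ on $S$, or failure.
>
> If $j=0$, return the zero function if $g$ vanishes on $S$, and fail otherwise. If $j\ge1$, start an empty decision list and repeat the following round.
>
> 1. Pick $x_0\in S$. Choose an anchor $a$ in the component of $F^\circ$ containing $x_0$, such that $[a,x]$ is simple for every $x\in S$.
> 2. Compute $\mathcal G$ for these segments by Lemma 3.2. For $G\in\mathcal G$, let $S_G$ be the set of their crossing points with $G$.
> 3. For each $G\in\mathcal G$, run $\mathrm{Fit}_0,\dots,\mathrm{Fit}_{j-1}$ on $(\partial_Gg,S_G)$ in order, stopping at the first that returns a hypothesis $h_G$.
> 4. If every $G$ succeeded, return the decision list with the default rule
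> $$x\mapsto g(a)+\sum_{G\in\mathcal G\text{ separating }a\text{ from }x}s_G\,h_G(\pi_G(x)).$$
> 5. Otherwise take one $G$ that failed, and run $\mathrm{Fit}_{j-1}$ on $(g,S\cap G^+)$ and on $(g,S\cap G^-)$. If both fail, fail. If not, choose a side that returned a hypothesis $h$, append the rule "on this side of $G$, output $h(x)$", and delete that side from $S$.
>
> Fail immediately if the number of invocations of Fit, counting this one and all nested ones, would exceed $T_j$.

A small random perturbation of $x_0$ is a valid anchor with high probability (Appendix B.2). In Step 5, both sides contain points of $S$: one contains $x_0$, and the other contains the endpoint of a segment crossing $G$. So $S$ stays nonempty, and no later round of the same invocation crosses $G$.

**Lemma 3.4.** *Assume all anchors are valid. Any hypothesis returned by $\mathrm{Fit}_j(g,S)$ agrees with $g$ on $S$. If $g$ has rank at most $\kappa_j$ on a region $\Omega\supseteq S$, then $\mathrm{Fit}_j(g,S)$ does not fail.*

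*Proof.* The first claim follows by induction from Lemma 3.2(1). We also prove the second by induction. For $j=0$, rank at most $2/3$ means that $g=0$ on $\Omega\cap F^\circ$.

Let $j\ge1$, and fix a representation on $\Omega$ with at most $\kappa_j$ pieces. Call $G$ *heavy* if $n_G>\kappa_{j-1}$. By Lemma 3.3, there are at most $3m/2$ heavy walls.

Every anchor lies in $\Omega$, so by convexity every segment does too. Hence $S_G\subset\Omega\cap G^\circ$, and Lemma 3.2(2) gives $n_G\ge1$ for every $G\in\mathcal G$.

Suppose $G\in\mathcal G$ is not heavy. Let $i\le j-1$ be least with $n_G\le\kappa_i$, so that $\kappa_i\le3n_G/2$. By Lemma 3.3(1) and induction, Step 3 succeeds for $G$ no later than $\mathrm{Fit}_i$. Since $T_i/\kappa_i$ increases with $i$, the number of invocations spent on $G$ is at most
$$T_0+\dots+T_i\le2T_i\le2T_{j-1}\frac{\kappa_i}{\kappa_{j-1}}\le3T_{j-1}\frac{n_G}{\kappa_{j-1}}.$$
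A heavy wall costs at most $2T_{j-1}$, which satisfies the same final bound. Summing over the walls, Step 3 costs at most $4.5\,mT_{j-1}$ per round.

A wall that reaches Step 5 must be heavy. By Lemma 3.3(2), the rank on one of its sides is at most $\kappa_j-\kappa_{j-1}/2=\kappa_{j-1}$. So Step 5 succeeds, at a cost of at most $2T_{j-1}$.

Each heavy wall reaches Step 5 at most once, so there are at most $3m/2+1\le2.5m$ rounds. The total number of invocations is at most $1+(2.5m)(6.5m)T_{j-1}\le T_j$, and the cap is not exceeded. ∎

We run $\mathrm{Fit}_J(f,S)$ with $J=1+\lceil\log_{3/2}k\rceil$, for which $T_J=m^{O(\log k)}$. Bit lengths grow by a constant factor per level, and hence by $\mathrm{poly}(k)$ overall. Appendix B.2 verifies this and yields the following.

**Lemma 3.5 (Consistent Hypothesis).** *Let $S$ consist of points of height at most $L$ on no hyperplane of $\mathcal H$. With probability $1-\beta$, we can find a hypothesis that agrees with $f$ on $S$ and has description length and evaluation time at most $B=m^{O(\log k)}\mathrm{poly}(d,L,\log(1/\beta))$. The running time is $\mathrm{poly}(B,|S|)$.*

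Together with Fact 1.5, this proves Theorem 1.4(1).

**Removing Ties for Unions.** In Theorem 1.3, examples may lie on the hyperplanes, and the polyhedra may have empty interior. A random perturbation can then change a label. We instead move examples toward one another.

*Proof of Theorem 1.3.* Let $f$ be the indicator of $P_1\cup\dots\cup P_r$ and let $S$ be the sample. For $x\in S$ and $p\in\mathrm{conv}(S)$, write
$$x\langle p\rangle=x+\delta(p-x),\qquad\delta=2^{-3L}/(4d+4).$$
Each defining form $\lambda$ satisfies $|\lambda|\le(d+1)2^{2L}$ on $\mathrm{conv}(S)$, and $|\lambda(x)|$ is zero or at least $2^{-L}$. Therefore
$$\operatorname{sign}\lambda(x\langle p\rangle)=\begin{cases}\operatorname{sign}\lambda(x)&\text{if }\lambda(x)\ne0,\\ \operatorname{sign}\lambda(p)&\text{if }\lambda(x)=0.\end{cases}\tag{2}$$
In particular, $x\langle p\rangle\in P_t$ implies $x\in P_t$.

A *probe* is a pair $(V,p)$, where $V$ is an affine subspace, $p\in V\cap\mathrm{conv}(S)$, $f(p)=1$, and every defining hyperplane through $p$ contains $V$. It *accepts* $x$ if $f(x\langle p\rangle)=1$, and it *covers* $x$ if in addition $x\in V$. Only positive examples can be accepted.

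Start with no probes. While some positive example $x$ is uncovered, add a probe as follows.

- If no probe accepts $x$, add $(\{x\},x)$.
- Otherwise take an accepting probe $(V,p)$ of largest dimension and add $(\mathrm{aff}(V\cup\{x\}),x\langle p\rangle)$. This is a probe by (2), and its dimension is $\dim V+1$.

Let $e_t$ be the largest dimension of a probe whose point lies in $P_t$, or $-1$ if there is none. The new point lies in some $P_t$, and this $P_t$ contains $x$. By convexity, every earlier probe with its point in $P_t$ accepts $x$. Hence the new probe strictly increases $e_t$.

The process therefore stops after at most $r(d+1)$ probes. Each is built from at most $d+1$ examples in at most $d$ steps, so it has $\mathrm{poly}(d,L)$ bits.

Fix a probe $(V,p)$ and parametrize $V$ by $\dim V$ of the coordinates. By inclusion–exclusion, $f|_V$ is a $(2^r,rm)$-sum of bit length $\mathrm{poly}(d,L)$, whose hyperplanes come from those not containing $V$. By (2), the points $x\langle p\rangle$ with $x\in S\cap V$ avoid these hyperplanes. Lemma 3.5, with $\beta=1/(200r(d+1))$, fits a hypothesis $h_{V,p}$ to them.

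Output $1$ on $x$ exactly when some probe has $x\in V$ and $h_{V,p}(x\langle p\rangle)=1$. Every positive example is covered and no negative example is accepted, so this agrees with $f$ on $S$. Its size is $(rm)^{O(r)}\mathrm{poly}(d,L)$, and Fact 1.5 completes the proof. ∎

## 4 Polynomial Time via Shared Boundaries: Proof of Theorem 1.4(2)

For $m=\Theta(\log k)$, Algorithm 1 gives the bound $k^{O(\log\log k)}$. A flat can be reached through many sequences of walls, and each sequence brings its own function and its own sample. We now solve only one problem per flat. The next lemma lets us share the functions.

**Lemma 4.1 (Few Flats, Small Span).** *At most $k2^m$ flats carry a nonzero iterated jump, and they have codimension at most $m$. The iterated jumps on any one flat span a space of dimension at most $k$.*

*Proof.* Let $P_t^F$ be obtained from $P_t$ by deleting the inequalities whose hyperplanes contain $F$. We claim that every iterated jump on $F$ equals $\sum_t\xi_tc_t\mathbf 1_{P_t^F}$ on $F^\circ$, where $\xi_t\in\{0,\pm1\}$, and $\xi_t=0$ unless $F$ is an intersection of hyperplanes of $P_t$.

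This holds for $F=\mathbb R^d$, the empty intersection. Let $G$ be a wall of $F$. If no hyperplane of $P_t$ meets $F$ exactly in $G$, then $\mathbf 1_{P_t^F}$ has no jump across $G$. Otherwise the jump is $\pm\mathbf 1_{P_t^G}$ when all such inequalities select the same side, and zero when they do not. This proves the claim by induction. Each $P_t$ has at most $2^m$ subsets of hyperplanes, and the lemma follows. ∎

**Sharing the Samples.** Draw a single anchor $a$ uniformly from $[R]^d$. Let $\mathrm{proj}_F$ be orthogonal projection onto $F$, and set
$$a_F=\mathrm{proj}_F(a),\qquad\gamma_F(x,\theta)=\mathrm{proj}_F\big(a+\theta(x-a)\big).$$
Call $a$ *good* if, for every flat $F$, we have $a_F\in F^\circ$, and no point $\gamma_F(x,\theta)$ with $x\in S$ and $0\le\theta<1$ lies on two walls of $F$.

A violation puts $a_F$ on a wall, or in the affine span of $\mathrm{proj}_F(x)$ and the intersection of two walls. In either case $a$ lies in a fixed proper affine subspace, which has probability at most $1/R$. There are at most $2^{km}(km+|S|(km)^2)$ such subspaces, and $|S|\le2^{(L+2)(d+1)}$. So $\log R=\mathrm{poly}(k,m,d,L)$ makes $a$ good with probability $199/200$. Assume it is good.

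For a wall $G$ of $F$, let $\theta_{F,G}(x)$ be the unique $\theta\in(0,1)$ with $\gamma_F(x,\theta)\in G$, or $\infty$ if there is none. Since $\mathrm{proj}_G=\mathrm{proj}_G\circ\mathrm{proj}_F$, for $x\in S$ and finite $\theta=\theta_{F,G}(x)$ we have
$$\gamma_F(x,\theta)=\gamma_G(x,\theta)\in G^\circ.\tag{3}$$
Thus the point passed to $G$ depends only on $x$ and the pair $(F,G)$, and not on how $F$ was reached.

> **Algorithm 2:** Shared Boundary Learning
>
> Each discovered flat $F$ holds a vector $\mathbf g_F$ of iterated jumps and a set $Z_F$ of pairs $(x,\theta)$, standing for the points $\gamma_F(x,\theta)$. Start with $F=\mathbb R^d$, $\mathbf g_F=(f)$ and $Z_F=S\times\{1\}$. For codimension $j=0,1,\dots$, until no flats remain:
>
> 1. For each discovered $F$ of codimension $j$, apply Lemma 3.2 to all entries of $\mathbf g_F$ and all segments $[a_F,\gamma_F(x,\theta)]$ with $(x,\theta)\in Z_F$. Call the result $\mathcal G_F$.
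> 2. For each $G\in\bigcup_F\mathcal G_F$, let $Z_G$ consist of all pairs $(x,\theta_{F,G}(x))$ with $x\in S$, $G\in\mathcal G_F$ and $\theta_{F,G}(x)<1$.
> 3. Evaluate on $Z_G$ the entries of all vectors $\partial_G\mathbf g_F$ with $G\in\mathcal G_F$. Let $\mathbf g_G$ be a subfamily whose value vectors form a basis of their span. Compute matrices $M_{F,G}$ with $\partial_G\mathbf g_F=M_{F,G}\,\mathbf g_G$ on $Z_G$.
>
> Let $s_{F,G}$ be the sign in (1) for the anchor $a_F$. Return $x\mapsto\mathbf h_{\mathbb R^d}(x,1)$, where
> $$\mathbf h_F(x,\theta)=\mathbf g_F(a_F)+\sum_{G\in\mathcal G_F:\ \theta_{F,G}(x)<\theta}s_{F,G}\,M_{F,G}\,\mathbf h_G\big(x,\theta_{F,G}(x)\big).$$

*Proof of Theorem 1.4(2).* The segments in Step 1 are simple, because $a$ is good, there are no ties, and (3) holds.

We claim that $\mathbf h_F(x,\theta)=\mathbf g_F(\gamma_F(x,\theta))$ on $Z_F$, and use induction on $\dim F$. Every pair $(x,\theta_{F,G}(x))$ in the sum belongs to $Z_G$. By induction, Step 3 and (3), the corresponding summand is $s_{F,G}\,\partial_G\mathbf g_F$ at the crossing point. Lemma 3.2(1) now gives the claim. For $F=\mathbb R^d$, it says that the output agrees with $f$ on $S$.

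By Lemma 3.2(2) and Lemma 4.1, at most $k2^m$ flats are discovered, all have codimension at most $m$, and each $\mathbf g_F$ has at most $k$ entries. Hence $|Z_G|\le k2^m|S|$. Each point is computed directly from $a$, $x$ and two flats, so its height is $\mathrm{poly}(k,m,d,L)$. Iterated jumps take integer values of size at most $k2^L$, so the matrices have polynomial bit length by Cramer's rule.

The running time is thus $\mathrm{poly}(k,2^m,d,L,|S|)$, and the hypothesis has $\mathrm{poly}(k,2^m,d,L)$ bits. To evaluate it, compute one vector $\mathbf h_G(x,\theta_{F,G}(x))$ for each pair $(F,G)$, in increasing order of dimension. Fact 1.5 completes the proof. ∎

## 5 Conclusions and Limitations

Unions of any fixed number of polyhedra can be learned with queries in polynomial time, and under LWE the degree of the polynomial must grow linearly with that number. For linear combinations of $k$ polyhedra, the complexity is $m^{\Theta(\log k)}$ once $m$ exceeds a fixed power of $\log k$.

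Our algorithms are improper and need exact answers to high-precision queries. Theorem 1.4, unlike Theorem 1.3, excludes ties. The lower bound uses overlapping polyhedra, so it does not apply to a single oblique tree or a convex partition. We leave open whether those can be learned in polynomial time in the worst case.

# Supplementary Material

Appendix A proves the pseudorandomness lemma. Appendix B implements the geometric operations in exact rational arithmetic.

## A Omitted Details from Section 2

*Proof of Lemma 2.3.* Let $A=[A_1|\cdots|A_n]$. We first show that $(A,\sigma A+e)$ is as hard to distinguish from uniform as LWE.

Given a challenge $(B,y)$ with $n\ell$ columns, let $A$ be the columnwise binary expansion of $B$. It is uniform because $q$ is a power of two, and $B=\Gamma A$ for a fixed matrix $\Gamma$. Draw a uniform $\sigma'$ and output $(A,y+\sigma'A)$. If $y=sB+e$, the second component is $\sigma A+e$ with $\sigma=s\Gamma+\sigma'$ uniform. If $y$ is uniform, so is the output.

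Next label the $n$-ary tree of depth $r$ by $\sigma_\emptyset=\sigma$ and $\sigma_{vi}=\sigma_vA_i+e_{vi}$, with fresh noise at each node. Go through the at most $n^r$ internal nodes in breadth-first order, and replace the labels of each node's children by independent uniform vectors, generating their descendants as before.

When we reach $v$, its label is uniform and affects the leaves only through its children. Distinguishing two consecutive hybrids therefore reduces to the problem above in time $n^{O(r)}$. By Assumption 2.1, the leaf labels are jointly indistinguishable from uniform up to advantage $o(1)$, even given $A$.

For large $n$ we have $\ell\le n^2$. So every entry of $\sigma_u-\sigma A_{u_1}\cdots A_{u_r}$ has a representative of absolute value at most
$$n(1+\ell+\dots+\ell^{r-1})\le n^{2r}.$$
Thresholding the first entry of each $\sigma_u$ thus gives the table of $\varphi$, unless one of these entries is within $n^{2r}+1$ of $0$ or $q/2$ modulo $q$.

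This event can be tested in time $n^{O(r)}$, and it has probability $O(n^{3r}/q)=o(1)$ for uniform labels. Hence it also has probability $o(1)$ for the true labels. Thresholding uniform labels gives a uniform table, and the lemma follows. ∎

## B Omitted Details from Section 3

Below, $\Lambda$ is a sufficiently large polynomial in $d$ and $L$. Every flat is cut out by at most $d$ equations with $L$-bit coefficients. By Cramer's rule, its reduced row echelon form, an integer basis of its directions, its orthogonal projection and the vectors $\nu(F,G)$ all have $\mathrm{poly}(d,L)$ bits. We always store flats in this canonical form.

We also use that a defining form $\lambda(z)=w\cdot z+w_0$ is either zero or at least $2^{-b}$ in absolute value at a point of height $b$.

### B.1 Proof of Lemma 3.2

**Evaluating a jump.** Let $g=\partial_{F_j}\cdots\partial_{F_1}f$, let $\nu_i=\nu(F_{i-1},F_i)$, and let $z\in F_j^\circ$ have height at most $b$. We claim that, for $\delta=2^{-b-\Lambda}$,
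$$g(z)=\sum_{\xi\in\{\pm1\}^j}\Big(\prod_i\xi_i\Big)\,f\Big(z+\sum_i\xi_i\delta^{j+1-i}\nu_i\Big).$$

At the query point indexed by $\xi$, a defining form $\lambda$ has the sign of the first nonzero entry of
$$\big(\lambda(z),\ \xi_j\,w\cdot\nu_j,\ \dots,\ \xi_1\,w\cdot\nu_1\big),$$
because the $w\cdot\nu_i$ are integers with $\mathrm{poly}(d,L)$ bits.

Some entry is nonzero. Indeed, if $\lambda(z)=0$, then $\lambda$ vanishes on $F_j$, and the directions of $F_j$ together with the $\nu_i$ span $\mathbb R^d$. These are also the signs in the nested limits of Definition 3.1, which proves the claim. So $2^j$ queries suffice.

**Finding a crossing.** Start with $\mathcal G=\emptyset$. Suppose the restricted identity fails for a pair $(g,[a,x])$. Put $u=x-a$, and let $t_G$ be the time at which $a+tu$ crosses $G$. Away from crossing times, define
$$\psi(t)=g(a+tu)-g(a)-\sum_{G\in\mathcal G:\ 0<t_G<t}s_G\,\partial_Gg(a+t_Gu).$$
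Then $\psi(0)=0\ne\psi(1)$. The function $\psi$ changes only where the segment crosses a wall outside $\mathcal G$ with a nonzero jump.

Each crossing time equals $\lambda(a)/(\lambda(a)-\lambda(x))$ for a defining form $\lambda$, so its denominator is at most $Q=(2d+2)2^{L+2b}$. Choose the least $E$ with $2^E>4Q^2$. Bisect on the grid consisting of $0$, $1$ and the odd multiples of $2^{-E}$ between them. No grid point is a crossing time.

We obtain adjacent grid points with different values of $\psi$. Exactly one fraction with denominator at most $Q$ lies between them, and continued fractions recover it. This gives a point $z\in G^\circ$ on a wall $G\notin\mathcal G$ with $\partial_Gg(z)\ne0$.

**Recovering the wall.** Let $v_1,\dots,v_{\dim F}$ be the stored basis of the directions of $F$. Take $\rho=2^{-\mathrm{poly}(d,L,b)}$ small enough, and consider the segment with endpoints $z\pm\rho u+\rho^2v_i$.

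It meets no wall other than $G$, since the forms defining those walls are nonzero at $z$, which has polynomial height. It crosses $G$, since a form defining $G$ has $|w\cdot u|\ge2^{-2b}$. So $g$ differs at its endpoints, and the same search finds its crossing point $z_i$.

The vector $z_i-z$ is the projection of $\rho^2v_i$ along $u$ onto the directions of $G$. Hence $G=z+\mathrm{span}_i(z_i-z)$.

Add $G$ to $\mathcal G$ and recheck all pairs. Since $F$ has at most $km$ walls, this stops after at most $km$ additions, and both properties then hold. ∎

### B.2 Proof of Lemma 3.5

**Anchors.** Suppose the current points have height at most $b$, and let $v_i$ be the stored integer basis of the directions of $F$. Draw $\xi_i$ independently and uniformly from $[R]$, where $R$ is a power of two, and set
$$a=x_0+\frac{2^{-b-\Lambda}}{R}\sum_i\xi_iv_i.$$
No defining form changes sign, so $a$ lies in the component of $x_0$.

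If $[a,x]$ meets the intersection of two walls, then $a$ lies in the affine span of $x$ and that intersection. This is a proper affine subspace of $F$, so the event has probability at most $1/R$.

Each round makes an invocation or ends one, so there are at most $2T_J$ rounds in all. Each involves at most $|S|\le2^{(L+2)(d+1)}$ segments and $(km)^2$ pairs of walls. Thus $\log R=\mathrm{poly}(d,L,\log(km/\beta))$ makes all anchors valid with probability $1-\beta$. A global clock stops the algorithm if it runs too long otherwise.

**Bit lengths.** The anchor has height at most $2b+\Lambda+\log R+1$. Let $\hat a,\hat x\in\mathbb Z^{d+1}$ be homogeneous coordinates of $a$ and $x$, and let $\lambda$ be a homogenized form defining $G$. Then $\pi_G(x)$ has homogeneous coordinates $\lambda(\hat x)\hat a-\lambda(\hat a)\hat x$, so its height is at most $3b+O(\Lambda+\log R)$.

The recursion has depth at most $J=O(\log k)$. Hence all heights are at most $\mathrm{poly}(k)(\Lambda+\log R)$, and every iterated jump costs $O(2^J)=\mathrm{poly}(k)$ queries.

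By Lemma 3.2, each round takes polynomial time apart from its recursive calls. Each successful invocation stores one anchor, one integer and at most $2km$ walls. The same height bounds hold when the hypothesis is evaluated at a new point of height at most $L$. Multiplying by $T_J=m^{O(\log k)}$ gives the stated size and time, and Lemma 3.4 gives correctness. ∎
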